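# Abstaining well on every group with OOD test examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier facing out-of-distribution (OOD) test examples can protect itself by abstaining at a fixed cost $\alpha$. Kalai and Kanade showed that a class of VC dimension $d$ can then be learned with loss $\tilde O(d/n)$ plus $\alpha$ times the amount of shift. This is an average over the test population, and their algorithm can misclassify every member of a subpopulation. We ask whether the guarantee can hold inside each of many overlapping groups, with each group paying only for its own shift. The best rate previously available was $\tilde O(\sqrt{d/n})$.

Under covariate shift we obtain $\tilde O((d+d')/n)$ for every family of groups of VC dimension $d'$. We also give a reduction to Empirical Risk Minimization (ERM) that is polynomial in the number of groups. For adversarial test examples the answer is different, and we determine it for every family of groups up to $O(\log^2 n)$. It depends on the density of a graph describing how groups overlap. For instance, it is $\tilde\Theta(d/n)$ when the groups are halfspaces in $\mathbb R^3$, and $\tilde\Theta(\sqrt{d/n})$ when they are halfspaces in $\mathbb R^4$.

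## 1 Introduction

Distribution shift seldom affects everyone equally. A diagnostic model may meet a new scanner in one hospital and a new disease in one age range. Patients who resemble the training data should still receive predictions, and the others should be referred to a doctor rather than misdiagnosed.

Suppose a learner has $n$ examples from $P$, labeled by a function $f$ in a class $F$ of VC dimension $d$, and $n$ unlabeled examples from an arbitrary $Q$. An error costs 1 and an abstention costs $\alpha$, as in Chow's model [3]. Kalai and Kanade [1] (henceforth KK) achieve expected loss $\alpha|P-Q|_{\rm TV}+\tilde O(d/n)$. Their algorithm, MMA, abstains so as to minimize the worst loss consistent with the training data. They caution that abstentions and errors may fall unevenly on different groups.

Indeed, let the test set be split equally among $q>1/\alpha$ regions that contain no training data. Let $F$ consist of the zero function and the indicators of the regions, and let the fitted classifier be zero. Abstaining on a fraction $a$ of the test set has worst-case loss at least $\alpha a+(1-a)/q$. So MMA never abstains, and everyone in the positive region is misclassified. Running MMA separately in each group does not settle the matter, because overlapping groups may give conflicting instructions about the same person.

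We therefore fix a family $\mathcal G$ of groups $G\subseteq X$. Write $Q[\phi]=\sum_xQ(x)\phi(x)$ and identify sets with their indicators. For a classifier $h$ with abstention probabilities $a$, the loss and the shift inside $G$ are
$$\ell^G_Q:=Q\big[G\cdot(\alpha a+(1-a)|f-h|)\big],\qquad \Delta_G:=\sum_{x\in G}\max(Q(x)-P(x),0).$$
Note that $\Delta_X=|P-Q|_{\rm TV}$. We ask how small the *excess* $\ell^G_Q-\alpha\Delta_G$ can be made for all $G\in\mathcal G$ at once.

**Interpretation.** A learner who knew $P$ and $Q$ could abstain with probability $\max(1-P(x)/Q(x),0)$. Its excess would be $\tilde O(d/n)$ on every set. Without this knowledge, KK attain that rate on the single group $X$. The algorithm of Goldwasser, Kalai, Kalai and Montasser [2] (GKKM) attains $\tilde O(\sqrt{d/n})$ on every set. Our results describe what lies between these cases.

### 1.1 Covariate shift results

Let $d'$ be the VC dimension of $\mathcal G$. Our first theorem allows a different member of $F$ to fit each group, even approximately. It also uses the sharper measure of shift $\Delta_{G,k}:=\sum_{x\in G}\max(Q(x)-kP(x),0)$, which restricts KK's divergence $\mathrm D_k$ to $G$.

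**Theorem 1 (Covariate shift).** *For any $F$, $\mathcal G$ and $k\ge1$, there is an algorithm with the following guarantee for every $f:X\to\{0,1\}$ and all $P,Q$. With probability at least $1-\delta$, for all $G\in\mathcal G$ and $g\in F$,*
$$\ell^G_Q\le\alpha\Delta_{G,k}+Q\big[G|f-g|\big]+64k\,P\big[G|f-g|\big]+O\!\left(k\,\frac{(d+d')\ln n+\ln(1/\delta)}{n}\right).$$
*In particular, for $f\in F$ and $k=1$, every group has excess $\tilde O((d+d')/n)$.*

The linear dependence on $d'$ is necessary for fixed $\alpha\le1/4$ and $d'\le\sqrt n$ (Lemma 5). The algorithm maintains $n^{O(d+d')}$ weights. At the cost of logarithmic factors, an ERM oracle can replace the enumeration of $F$.

**Theorem 2 (Efficient reduction).** *For finite $\mathcal G$, there is an algorithm that runs in time $\mathrm{poly}(n,|\mathcal G|)$ with an ERM oracle for $F$ and has the following guarantee for every $f\in F$ and all $P,Q$. With probability at least $1-\delta$, for all $G\in\mathcal G$,*
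$$\ell^G_Q\le\alpha\Delta_G+O\!\left(\frac{d\ln n+\ln(|\mathcal G|/\delta)}{n}\,\ln^6n\right).$$

### 1.2 Adversarial results

In the adversarial model of [1, 2], nature draws training and test sets $\bar{\mathbf x},\mathbf z\sim P^n$. An adversary who sees everything replaces $\mathbf z$ by any $\mathbf x\in X^n$, still labeled by $f$. The excess on a group is now
$$\mathrm{ex}_G:=\frac1n\sum_{i:\,x_i\in G}\Big(\alpha a_i+(1-a_i)|f(x_i)-h(x_i)|-\alpha\mathbf 1[x_i\ne z_i]\Big).$$

KK obtain the same rate in both models. With groups the two models separate, and $d'$ is no longer the relevant parameter.

Take groups $G_1,\dots,G_t\in\mathcal G$, with repeats allowed. Their *overlap graph* joins $i$ and $j$ if some point lies in $G_i$ and $G_j$ and in none of the other $t-2$ groups. Let $\omega(t)$ be the largest possible number of edges, and put
$$\rho_n:=\max_{t\ge2}\ \frac1t\min\Big(\alpha,\ \frac{d\,\omega(t)}{n}\Big).$$

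**Theorem 3 (Adversarial upper bound).** *Let $\tau=\lceil2d\lg(2n+1)+\lg(1/\delta)\rceil$. For any $F$ and $\mathcal G$, there is an algorithm with the following guarantee for every $f\in F$ and $P$. With probability at least $1-\delta$, for all $\mathbf x\in X^n$, all $G\in\mathcal G$ and all integers $T\ge1$,*
$$\mathrm{ex}_G\le\frac\alpha T+\frac\tau n\sum_{t=2}^T\frac{\omega(t)}{\binom t2}.$$
*With $\delta=1/n$, it satisfies $\mathbb E\sup_{\mathbf x,G}\mathrm{ex}_G=O(\rho_n\log^2n)$. It runs in polynomial time given a weighted ERM oracle and a list of the restrictions of the groups to the test set.*

Taking $\mathcal G=\{X\}$ and $T\to\infty$ recovers KK's rate $\tau/n$. Taking all subsets gives $O(\sqrt{\alpha\tau/n})$, the rate of GKKM. The bound is nearly tight for every family in between, as long as examples have some feature besides the attribute that determines their groups.

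**Theorem 4 (Adversarial lower bound).** *Let $X=\Sigma\times\mathbb N$, let membership in the groups of $\mathcal G$ depend only on the first coordinate, and let $\alpha\le1/4$. For each $d$ there is a class $F$ of VC dimension $d$ with the following property. For every $n$ and every algorithm, there are $f\in F$, $P$, an adversary and a fixed $G\in\mathcal G$ such that $\mathbb E[\mathrm{ex}_G]\ge\rho_n/20$.*

For fixed $\alpha\le1/4$ and $d\le n$, we get the following rates (see Appendix B).

| Groups | $\omega(t)$ | Optimal adversarial excess |
|---|---|---|
| Hierarchies; intervals; disks; halfspaces in $\mathbb R^3$ | $O(t)$ | $\tilde\Theta(d/n)$ |
| Incident point–line pairs, grouped by point and by line | $\Theta(t^{4/3})$ | $\tilde\Theta((d/n)^{3/4})$ |
| Rows and columns of $\mathbb N^2$; rectangles; halfspaces in $\mathbb R^4$ | $\Theta(t^2)$ | $\tilde\Theta(\sqrt{d/n})$ |

All these families have constant VC dimension, so under covariate shift they all have excess $\tilde O(d/n)$. Against an adversary, two crossing attributes are already as hard, up to logarithms, as all subsets of $X$.

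**Contributions and organization.** We give (1) a fast rate on all groups under covariate shift, (2) an efficient reduction achieving it, and (3) a characterization of the adversarial rate. Section 2 presents the information-theoretic bounds, and Section 3 presents the reduction. Lower bounds are in Appendix C. The remaining proofs are deferred to Appendix D.

### 1.3 Related work

The closest works are KK and GKKM. GKKM bound the error under $Q$ and the rejection rate under $P$ by $\tilde O(\sqrt{d/n})$, which bounds the excess on every set, and they show that this rate is necessary for their objective. Later work gives efficient algorithms for structured training distributions [4, 5]. In the sequential analogue [6], the optimal balanced rate is again a square root [7]. Selective prediction is known to be able to widen disparities between groups [8, 9]. We know of no earlier fast rate for large families of overlapping groups under arbitrary shift.

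Without shift or abstention, guarantees for overlapping groups are the subject of multi-group learning [10, 11, 12]. Fast rates are known when each group is realizable [12, 13, 14], including with an ERM oracle [15].

We borrow several tools. Treating group–classifier pairs as sleeping experts [16] follows [10, 12]; our addition is an update driven by unlabeled test examples. Label flipping and the greedy step in Section 3 come from GKKM's Rejectron, and an adversary that copies test examples also appears in their work. Overlap graphs are the Delaunay-type graphs used in geometric coloring [17]. The sampling argument in Lemma 1 is in the style of Clarkson and Shor [18].

### 1.4 Definitions

Throughout, $X$ is countable, $\alpha\in(0,1]$, $n\ge2$, $d\ge1$, and some group is nonempty. Constants in $O(\cdot)$ are universal, and $\tilde O,\tilde\Theta$ hide logarithmic factors. The learner may output a random mixture of selective classifiers, whose loss is the average loss. We often work with the probability $b=1-a$ of predicting.

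The *version space* $V$ of a labeled sample is the set of $g\in F$ consistent with it. An ERM oracle returns a member of $F$ with the fewest errors on a dataset. For $h\in V$, one call finds the $g\in V$ that disagrees with $h$ on the most points of a given list: label those points by $1-h$, and add the labeled sample with overwhelming multiplicity [2]. A weighted oracle does the same for weighted points.

## 2 Information-theoretic bounds

### 2.1 Groups with adversarial test examples

Let $V$ be the version space of the training set and fix $h\in V$. Define
$$\mathcal D:=\big\{(|g(x_i)-h(x_i)|)_{i\le n}:g\in V\big\},\qquad \mathcal C:=\{c\in[0,1]^n: c\cdot D\le\tau\text{ for all }D\in\mathcal D\}.$$
The true error vector is in $\mathcal D$. With high probability, the indicator of the unmodified examples is in $\mathcal C$. Our algorithm minimizes the largest *excess* consistent with these two facts. It outputs $\mathbf a=\mathbf 1-\mathbf b$, where $\mathbf b$ attains
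$$\mathrm{val}:=\min_{\mathbf b\in[0,1]^n}\ \sup_{G\in\mathcal G,\,c\in\mathcal C,\,D\in\mathcal D}\ \sum_{i:\,x_i\in G}\big(\alpha(c_i-b_i)+b_iD_i\big).\tag{1}$$

**Lemma 1 (Overlap bound).** *For any $\mathbf x\in X^n$, nonempty bounded $\mathcal D\subseteq\mathbb R^n_{\ge0}$, $\tau\ge0$ and integer $T\ge1$,*
$$\mathrm{val}\le\frac{\alpha n}T+\tau\sum_{t=2}^T\frac{\omega(t)}{\binom t2}.$$

A group wants predictions on examples that may be unmodified, and abstentions on examples that may be errors. Two such demands conflict on at most $\tau$ examples. Sampling groups at random lets us charge each conflict to an edge of an overlap graph.

The lemma allows arbitrary nonnegative losses. It therefore also applies to regression, with any version space that contains $f$ and has worst-case loss at most $\tau/n$ on $\mathbf z$.

### 2.2 Groups with covariate shift

Under covariate shift, fresh training examples can reveal which groups are being treated with undeserved suspicion. The following algorithm uses this information. An *expert* is a pair $(G_i,g_i)$ with $g_i:X\to[0,1]$, and it is *awake* at $x$ if $x\in G_i$.

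> **Algorithm DISSENT**
>
> Input: $N$ experts, a threshold $\theta>0$, a parameter $\kappa\ge1$, and examples $(\bar x_t,f(\bar x_t))$ and $x_t$ for $t\le m$.
>
> Give each expert weight 1. For $t=1,\dots,m$:
>
> 1. For each $x$, let $h_t(x)\in\{0,1\}$ minimize the weighted average of $|g_i(x)-h_t(x)|$ over awake experts. Let $r_t(x)$ be that average, or 0 if no expert is awake. Put $b_t(x)=\mathbf 1[r_t(x)<\theta]$.
> 2. Multiply the weight of each expert $i$ by $\exp\big((A-2S+8\kappa\bar S-16\kappa\bar A)/(32\kappa)\big)$, where
> $$A=(G_ib_t|g_i-h_t|)(x_t),\qquad S=(G_ib_tr_t)(x_t),$$
> $$\bar A=(G_i|g_i-f|)(\bar x_t),\qquad \bar S=(G_ir_t)(\bar x_t).$$
>
> Output: $(h,b,r)=(h_t,b_t,r_t)$ for a uniformly random $t$.

An expert gains weight when the algorithm predicts on a test example over its objection. It also gains weight when it is right about a training example in its group that the others doubt. The first effect limits errors within a group, and the second limits needless abstention.

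**Lemma 2 (Dissent).** *Suppose $\bar x_t\sim P$ and $x_t\sim Q$ are all independent. With probability at least $1-\delta$, every expert $(G,g)$ satisfies*
$$Q\big[Gb|g-h|\big]+8\kappa P[Gr]\le8Q[Gbr]+64\kappa P\big[G|g-f|\big]+\frac{118\kappa\ln(4N/\delta)}m,$$
*where each term is averaged over $t$. If $f\equiv0$, the same holds when Step 1 is forced to use $h_t\equiv0$.*

With $\theta=\alpha/8$ and $\phi=\min(1,r/\theta)$, the abstention cost plus $8Q[Gbr]$ is exactly $\alpha Q[G\phi]$. The training term on the left lets us subtract $\alpha\kappa P[G\phi]$. This is why the coefficient of the shift is exactly $\alpha$.

## 3 The reduction to ERM

For Theorem 2, we fix one classifier $h$ and represent each group by a single expert, which summarizes where $h$ might be wrong. A good summary depends on where we predict, and where we predict depends on the summaries. We alternate between the two and allow prediction probabilities to grow only slowly.

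Set
$$L=\lceil\lg n\rceil,\quad\gamma=\frac1L,\quad W=L(L+1),\quad J=WL+1,\quad\kappa=7(W+1),\quad\theta=\frac\alpha{168L}.$$
Split the data into batches of size $m=\lfloor n/(2J)\rfloor$. (If $m=0$, the theorem is vacuous.) To *thin* a batch by $R:X\to[0,1]$ is to replace each $x$, with probability $1-R(x)$, by a dummy point that lies in no group.

> **Algorithm STAGES**
>
> Let $h$ and $V$ be the ERM and the version space of one training batch. Call $\{x:g(x)\ne h(x)\}$, for $g\in V$, an *error set*. Put $R_1\equiv1$. For $j=1,\dots,J$:
>
> 1. Thin a fresh test batch by $R_j$. For each $G$, choose error sets $D_1,\dots,D_n$ greedily, each covering as many uncovered batch points of $G$ as possible. Put
> $$U^G_{j,K}=D_1\cup\dots\cup D_K,\qquad p^G_j=\frac1L\sum_{K\in\{1,2,4,\dots,2^{L-1}\}}\frac{U^G_{j,K}}K.$$
> 2. Run DISSENT with experts $(G,p^G_j)$, all labels 0 and $h_t\equiv0$. Use a fresh training batch and a fresh test batch thinned by $R_j$. Let $\beta_j$ be the average of its functions $b_t$.
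> 3. Put $B_j=R_j\beta_j$ and $R_{j+1}=\min\big(1,(1+\gamma)B_j+1/n\big)$.
>
> Output: $h$ and $a=1-\sum_j\lambda_jB_j$, where $\lambda_j\propto(1+1/W)^j$ and $\sum_j\lambda_j=1$.

Each greedy choice takes one ERM call. For the analysis, let $\epsilon=C(d\ln n+\ln(|\mathcal G|/\delta))/m$ for a large constant $C$, and define
$$M^G_K(u):=\sup\big\{Q[GuU]/K:\ U\text{ is a union of }K\text{ error sets}\big\}.$$
If we predict with probabilities $u$, the error in $G$ is at most $M^G_1(u)$. At the other extreme, $M^G_K(u)\le1/K$. The next lemma connects the two.

**Lemma 3 (Doubling).** *With probability at least $1-\delta/3$, for all $G$, all $j$, all $K\in\{1,2,4,\dots,2^{L-1}\}$ and all functions $0\le u\le R_j$,*
$$M^G_K(u)\le(1+\gamma)M^G_{2K}(R_j)+Q[GuU^G_{j,K}]/K+O(L\epsilon).$$

We also need to know that slow growth does not make old abstentions persist.

**Lemma 4 (Forgetting).** *At every point, $1-B_j\le2\sum_{i=\max(1,j-W)}^j(1-\beta_i)$.*

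## 4 Conclusions

Under covariate shift, fast-rate abstention guarantees extend to every VC family of groups. With adversarial test examples, the achievable rate is set by the density of the family's overlap graphs.

Two questions remain. One is to close the $O(\log^2n)$ gap between Theorems 3 and 4. The other is to obtain Theorem 2 with an optimization oracle for $\mathcal G$ in place of a list.

## 5 Limitations and Societal Impact

Theorem 4 is a worst case over classes of VC dimension $d$, and particular classes may be easier. The constants and logarithms in Theorem 2 are too large for practical use.

Our algorithms need to observe group membership. The loss per member of $G$ is $\ell^G_Q/Q[G]$, so very small groups receive weak guarantees. Finally, we do not equalize abstention rates. A group that is missing from the training data may still receive no predictions, and only better data can change that.

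## References

[1] A. T. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS 2021.

[2] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS 2020.

[3] C. K. Chow. An optimum character recognition system using decision functions. IRE Trans. Electronic Computers, 1957.

[4] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742.

[5] G. Chandrasekaran, G. Gkrinias, A. Klivans, K. Stavropoulos, A. Vasilyan. Iterative Chow filtering for learning with distribution shift. arXiv:2605.17251.

[6] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.

[7] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.

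[8] E. Jones, S. Sagawa, P. W. Koh, A. Kumar, P. Liang. Selective classification can magnify disparities across groups. arXiv:2010.14134.

[9] A. Shah et al. Selective regression under fairness criteria. arXiv:2110.15403.

[10] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS 2020.

[11] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML 2021.

[12] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.

[13] N. Ardeshir, S. Deng, D. Hsu, J. Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922.

[14] N. Bergam, S. Deng, D. Hsu. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208.

[15] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.

[16] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC 1997.

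[17] S. Smorodinsky. On the chromatic number of geometric hypergraphs. SIAM J. Discrete Math., 2007.

[18] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.

[19] E. Szemerédi, W. Trotter. Extremal problems in discrete geometry. Combinatorica, 1983.

[20] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat., 2005.

[21] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## A From generalization to transduction

Theorems 1 and 2 concern future examples from $Q$. To label the given test set, split it in half, and label each half with the classifier learned using the other half. For $f\in F$, Theorem 1 with $\delta=1/n$ bounds the expected test loss on each $G$ by $\alpha\Delta_G+O((d+d')\ln n/n)$. So the separation from Theorem 4 holds within the same transductive protocol.

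## B Overlap graphs of particular families

Geometric attributes are taken to have rational coordinates. If $\omega(t)=O(t)$, then $\rho_n=\Theta(\min(\alpha,d/n))$, because $\omega(2)=1$. If $\omega(t)=\Theta(t^p)$ with $1<p\le2$, then $\rho_n=\Theta(\alpha\min(1,d/(\alpha n))^{1/p})$. It remains to estimate $\omega$.

*Hierarchies.* Here any two groups are nested or disjoint. Order the chosen groups consistently with inclusion. A later neighbor of $G_i$ contains all of $G_i$, so there can be at most one. Hence $\omega(t)<t$.

*Halfspaces in $\mathbb R^3$.* We use the argument of [18]. Let $t\ge3$ and fix a witness point for each edge. Perturb the halfspaces into general position, preserving the witnesses' memberships and keeping them off the boundaries. The witnesses lie in distinct cells, each covered exactly twice. Each such cell has a vertex, which is interior to at most two halfspaces and borders eight cells.

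Keep each halfspace with probability $1/2$. With probability at least $2^{-5}$, such a vertex becomes a vertex of the uncovered polyhedron. That polyhedron has at most $2t$ vertices, so $\omega(t)\le512t$. Disks and intervals reduce to this case by lifting to a paraboloid.

*Points and lines.* Edges between distinct groups correspond to incidences, and edges between repeated groups form a matching. The maximum number of incidences among $t$ points and lines in the plane is $\Theta(t^{4/3})$, and integer grids attain this order [19].

*Grids.* Choosing $\lfloor t/2\rfloor$ rows and $\lceil t/2\rceil$ columns gives a complete bipartite graph. Rectangles realize the rows and columns of a finite grid. So do halfspaces in $\mathbb R^4$: under $(i,j)\mapsto(i,i^2,j,j^2)$, the condition $(i-i_0)^2\le1/2$ is linear, and likewise for $j$.

## C Lower bounds

**Proof of Theorem 4.** Call the two coordinates of an example its *attribute* and its *tag*. Let $F$ consist of the indicators of sets of at most $d$ tags. This class has VC dimension $d$. The algorithm may be randomized and may choose its predicted labels after seeing $\mathbf x$.

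Let $t$ attain the maximum in $\rho_n$, and take $G_1,\dots,G_t$ with $\omega(t)$ edges. Partition the indices into *rows* and *columns* so that $m\ge\omega(t)/2$ edges cross. For each crossing edge $ij$, choose an attribute $\sigma_{ij}$ that lies in $G_i$, in $G_j$ and in no other chosen group. Let $P$ be uniform on $\{\sigma_{ij}\}\times[N]$. All $o(1)$ terms below refer to $N\to\infty$.

Put $s=\lfloor d/(2\alpha)\rfloor$, so that $2\alpha\le d/s\le1/2$ and $s\ge d/(4\alpha)$. For each crossing edge, *mark* the first $s$ examples of $\mathbf z$ with its attribute, or all of them if there are fewer. For integers $Z\ge0$ we have $\min(s,Z)\ge s(1-(1-1/s)^Z)$. So the expected number of marked examples is at least
$$ms\Big(1-\big(1-\tfrac1{ms}\big)^n\Big)\ge\tfrac12\min(ms,n).\tag{2}$$

We define one scenario for each of the $t$ indices. In every scenario, for each crossing edge $ij$, the adversary gives the $r$th marked example the tag $\xi_{jr}$. It changes nothing else.

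- In the scenario for row $i$, the target is $f=0$. The tag $\xi_{jr}$ is the original tag of the $r$th marked example of edge $ij$ if that example exists. Otherwise it is a fresh uniform tag.
- In the scenario for column $j$, the whole array $\xi$ is drawn uniformly in advance. The target is the indicator of $\{\xi_{jr}:r\in I\}$, for a uniformly random $I\subseteq[s]$ of size $d$.

In all scenarios, $\xi$ is uniform and independent of the attributes, the training tags and the unmarked test tags. So $(\bar{\mathbf x},\mathbf x)$ has the same law in all of them. The training labels are all zero except with probability $o(1)$. Let $b_l$ be the algorithm's probability of predicting on example $l$ when it is given data from this law with all-zero labels.

In the scenario for row $i$, no example in $G_i$ is modified. Hence
$$\mathbb E[\mathrm{ex}_{G_i}]\ge\frac\alpha n\,\mathbb E\sum_{l\text{ marked in row }i}(1-b_l).$$

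In the scenario for column $j$, the set $I$ is independent of $(\bar{\mathbf x},\mathbf x)$, and the tags $\xi_{j1},\dots,\xi_{js}$ are distinct except with probability $o(1)$. Up to these exceptions, either prediction on a marked example of this column is wrong with probability at least $d/s\ge2\alpha$. Its expected loss is then at least $\alpha+\alpha b_l$. Only marked examples are modified, so
$$\mathbb E[\mathrm{ex}_{G_j}]\ge\frac\alpha n\,\mathbb E\sum_{l\text{ marked in column }j}b_l-o(1).$$

Every marked example lies in one row and one column. Adding the $t$ inequalities and using (2), some scenario has expected excess at least
$$\frac{\alpha\min(ms,n)}{2nt}-o(1)\ge\frac{\rho_n}{16}-o(1).$$
Take $N$ large. Since $f$ was drawn independently of $\bar{\mathbf x}$ and $\mathbf z$, we may fix it by averaging. ∎

**Lemma 5 (Dependence on $d'$).** *Let $\alpha\le1/4$ and let $q$ be an integer with $2\le q\le\sqrt n$. There are $F$ and $\mathcal G$ with $d=1$ and $d'\le q$ such that every algorithm has $\mathbb E[\ell^G_Q]\ge\alpha\Delta_G+\alpha q/(6n)$ for some $f\in F$, $P$, $Q$ and $G\in\mathcal G$.*

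*Proof.* Let $X=[q]^2\cup\{\bot\}$, and let $F$ consist of zero and the column indicators. The groups are the columns and the *transversals*, which contain one point from each column. Every group has $q$ points, so $d'\le q$.

Let $Q$ give mass $1/(2n)$ to each grid point. For a uniformly random transversal $T$, let $P_T$ give mass $1/(2n)$ to each point of $T$. Both put their remaining mass on $\bot$. Let $P_{T,j}$ be $P_T$ conditioned on avoiding column $j$. Let $b_j$ be the overall probability of predicting at a uniform point of column $j$, after training on $P_{T,j}$ with zero labels.

Under $P_{T,j}$, the zero target and the indicator of column $j$ produce identical data. Averaging over these two targets, the excess on column $j$ is $qb_j(1/2-\alpha)/(2n)\ge\alpha qb_j/(2n)$. This suffices if some $b_j\ge1/3$.

Otherwise take $P_T$, $f=0$ and $G=T$, so that $\Delta_G=0$. The training sample avoids column $j$ with probability at least $1/2$. On that event it is a sample from $P_{T,j}$, independent of which point of column $j$ lies in $T$. So the expected excess is at least $\alpha\sum_j(1-b_j)/(4n)\ge\alpha q/(6n)$. ∎

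## D Deferred proofs

We use two standard facts. First, by Sauer's lemma, a class of VC dimension $d$ has at most $(m+1)^d$ restrictions to $m$ points.

Second, suppose a family of sets has at most $\Pi$ restrictions to any $2m$ points, and let $\hat\mu$ be the empirical measure of $m$ draws from $\mu$. The relative deviation bound [20, Theorem 5.1] says that, with probability at least $1-\delta$, every set in the family satisfies $|\mu-\hat\mu|\le2\sqrt{\max(\mu,\hat\mu)\ln(8\Pi/\delta)/m}$. Consequently, for $\zeta\in(0,1]$,
$$\max(\mu,\hat\mu)\le(1+\zeta)\min(\mu,\hat\mu)+O\Big(\frac{\ln(8\Pi/\delta)}{\zeta m}\Big).\tag{3}$$

### D.1 Proofs of the upper bounds from the introduction

**Proof of Theorem 1.** Reserve $m=\lfloor n/2\rfloor$ training examples and $m$ test examples. On the remaining points, of which there are at most $n+1$, choose one representative for each restriction of $F$ and each restriction of $\mathcal G$. Run DISSENT on the reserved examples with $\theta=\alpha/8$ and $\kappa=k$, using all $N\le(n+2)^{d+d'}$ pairs of representatives as experts. Predict with $h$ and abstain with $a=1-b$.

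In each round, $\phi:=\min(1,8r/\alpha)$ satisfies $\alpha\phi=\alpha(1-b)+8br$ and $\alpha\phi\le8r$. So for each expert $(G,g)$, Lemma 2 gives
$$\alpha Q[G(1-b)]+Q\big[Gb|g-h|\big]\le\alpha\big(Q[G\phi]-kP[G\phi]\big)+64kP\big[G|g-f|\big]+\frac{118k\ln(4N/\delta)}m.$$
Since $0\le\phi\le1$, the first term on the right is at most $\alpha\Delta_{G,k}$. The inequality $|f-h|\le|g-h|+|f-g|$ now proves the theorem for representatives.

Apply (3) to symmetric differences of two members of $F$, and of two members of $\mathcal G$, under both $P$ and $Q$. Every $g$ and every $G$ then differs from its representative on mass $O(((d+d')\ln n+\ln(1/\delta))/n)$ under both distributions. Passing to representatives changes each term of the theorem by at most $O(k)$ times this amount. Rescaling $\delta$ finishes the proof. ∎

**Proof of Theorem 2.** The functions computed by STAGES can be evaluated at any point in time $\mathrm{poly}(n,|\mathcal G|)$, so it remains to bound the loss.

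By (3), with probability at least $1-\delta/3$, every error set has $P$-mass at most $\epsilon$. Hence $P[p^G_j]\le\epsilon$. Assume this event, the event of Lemma 3, and the conclusion of Lemma 2 in every stage, with failure probability $\delta/(3J)$ per stage. Fix $G$ and drop it from superscripts.

In stage $j$, let $\bar r_j$ be the average of the functions $r_t$, and let $s_j$ be $R_j$ times the average of the functions $b_tr_t$. The definition of $b_t$ gives, pointwise,
$$s_j\le\theta B_j,\qquad s_j\le\bar r_j,\qquad\theta(1-\beta_j)\le\bar r_j.\tag{4}$$
Lemma 2, applied to the thinned test distribution, gives
$$Q[GB_jp_j]\le8Q[Gs_j]-8\kappa P[G\bar r_j]+O(\kappa\epsilon).\tag{5}$$
Let $B$, $s$, $\bar r$ and $\bar M_K$ be the $\lambda$-weighted averages of $B_j$, $s_j$, $\bar r_j$ and $M_K(B_j)$.

*Errors.* For $j\ge2$, we have $M_{2K}(R_j)\le(1+\gamma)M_{2K}(B_{j-1})+1/n$ and $\lambda_j\le(1+\gamma)\lambda_{j-1}$. For $j=1$, we have $M_{2K}(R_1)\le1$ and $\lambda_1\le(1+1/W)^{-WL}\le1/n$. Averaging Lemma 3 with $u=B_j$ therefore gives
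$$\bar M_K\le(1+\gamma)^3\bar M_{2K}+\sum_j\lambda_jQ[GB_jU_{j,K}]/K+O(L\epsilon).$$
Iterate this over $K=1,2,4,\dots,2^{L-1}$, using $(1+\gamma)^{3L}\le e^3<21$ and $\bar M_{2^L}\le1/n$. Since $\{f\ne h\}$ is an error set,
$$Q\big[GB|f-h|\big]\le\bar M_1\le21L\sum_j\lambda_jQ[GB_jp_j]+O(L^2\epsilon).$$
By (5) and $168L=\alpha/\theta$,
$$Q\big[GB|f-h|\big]\le\frac\alpha\theta\big(Q[Gs]-\kappa P[G\bar r]\big)+O(L^3\epsilon).\tag{6}$$

*Abstentions.* Let $\phi=1-B+s/\theta$, which lies in $[0,1]$ by (4). We have $\lambda_j\le e\lambda_i$ whenever $i\le j\le i+W$. So Lemma 4 and (4) give $1-B\le2e(W+1)\bar r/\theta$. Together with $s\le\bar r$, this yields $\phi\le\kappa\bar r/\theta$.

Adding $\alpha Q[G(1-B)]$ to (6), we conclude that
$$\ell^G_Q\le\alpha\big(Q[G\phi]-P[G\phi]\big)+O(L^3\epsilon)\le\alpha\Delta_G+O(L^3\epsilon).$$
Since $m=\Omega(n/L^3)$, this is the claimed bound. ∎

**Proof of Theorem 3.** Pairs of classifiers have at most $(2n+1)^{2d}$ disagreement patterns on $(\bar{\mathbf x},\mathbf z)$. Swap each $\bar x_i$ with $z_i$ independently with probability $1/2$. A pattern with more than $\tau$ points lands entirely in $\mathbf z$ with probability at most $2^{-\tau}$. So with probability at least $1-\delta$, every $g\in V$ disagrees with $h$ on at most $\tau$ points of $\mathbf z$.

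On this event, the vector $c_i=\mathbf 1[x_i=z_i]$ is in $\mathcal C$ for every $\mathbf x$. With this $c$ and the true error vector $D$, the sum in (1) equals $n\cdot\mathrm{ex}_G$. Lemma 1 gives the first claim.

Now take $\delta=1/n$. Let $T\in[n]$ be the largest integer such that $d\,\omega(t)/n<\alpha$ for all $2\le t\le T$. For these $t$ we have $\omega(t)\le\rho_nnt/d$, so
$$\frac\tau n\sum_{t=2}^T\frac{\omega(t)}{\binom t2}\le\frac{2\tau}d\,\rho_n(1+\ln n)=O(\rho_n\log^2n).$$
If $T<n$, then $\rho_n\ge\alpha/(T+1)$. Also $\rho_n\ge\alpha/(2n)$ always, because $\omega(2)=1$. Thus $\alpha/T\le2\rho_n$ in either case. Off the good event, the choice $c=0$ shows that $\mathrm{ex}_G\le\alpha+\mathrm{val}/n$. This adds at most $\alpha/n\le2\rho_n$ to the expectation.

For the running time, take $\alpha$ rational. For each listed group, first compute $\max_{c\in\mathcal C}\sum_{i:x_i\in G}c_i$, and then solve (1). All of these are linear programs. Their constraints can be separated by maximizing a nonnegative linear function over $\mathcal D$, which takes one weighted ERM call per group. The ellipsoid method [21] therefore solves them in polynomial time. ∎

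### D.2 Proofs from Section 2

**Proof of Lemma 1.** The payoff in (1) is affine in $\mathbf b$, and $[0,1]^n$ is compact and convex. By the minimax theorem, it suffices to find a good $\mathbf b$ against each finitely supported distribution over triples $(G,c,D)$. Given such a distribution, put
$$w_i=\Pr[x_i\in G],\qquad u_i=\mathbb E[G(x_i)c_i]\le w_i,\qquad v_i=\mathbb E[G(x_i)D_i].$$
Respond with $b_i=u_i\sum_{t=2}^T(1-w_i)^{t-2}$, which lies in $[0,1]$. The expected payoff is
$$\sum_i\big(\alpha(u_i-w_ib_i)+v_ib_i\big)=\alpha\sum_iu_i(1-w_i)^{T-1}+\sum_{t=2}^T\sum_iu_iv_i(1-w_i)^{t-2}.$$
The first term is at most $\alpha n/T$, because $w(1-w)^{T-1}\le1/T$ on $[0,1]$.

For the second term, draw $t$ independent triples $(G_j,c^j,D^j)$. Then
$$\sum_iu_iv_i(1-w_i)^{t-2}=\mathbb E\sum_ic^1_iD^2_i\,\mathbf 1\big[x_i\in(G_1\cap G_2)\setminus(G_3\cup\dots\cup G_t)\big].$$
The sum inside the expectation is at most $c^1\cdot D^2\le\tau$. It vanishes unless $\{1,2\}$ is an edge of the overlap graph of $G_1,\dots,G_t$. By symmetry, that has probability at most $\omega(t)/\binom t2$. ∎

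**Proof of Lemma 2.** For $Z\in[0,1]$ and real $\lambda$, convexity gives
$$\mathbb Ee^{\lambda Z}\le\exp\big((e^\lambda-1)\mathbb EZ\big).\tag{7}$$

We first show that the total weight never increases. Let $\eta=1/(16\kappa)$. The update factor is the geometric mean of $e^{\eta(A-2S)}$ and $e^{\bar S/2-\bar A}$. By Cauchy–Schwarz, it suffices to show that each of these has weighted average at most 1. Each equals 1 for experts that are asleep at the relevant point.

- Among experts awake at $x_t$, $S$ is constant and equals the weighted mean of $A$. By (7), the first average is at most $\exp((e^\eta-1-2\eta)S)\le1$.
- Among experts awake at $\bar x_t$, $\bar S$ is constant and is at most the weighted mean of $\bar A$, by the choice of $h_t$. (Equality holds when $f\equiv h_t\equiv0$.) The second average is at most $\exp((1/2-1+e^{-1})\bar S)\le1$.

So no weight ever exceeds $N$, and each expert satisfies
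$$\sum_t\big(A_t-2S_t+8\kappa\bar S_t-16\kappa\bar A_t\big)\le32\kappa\ln N.\tag{8}$$

Let a star denote expectation conditional on earlier rounds, and let $\Lambda=\ln(4N/\delta)$. For adapted $Z_t\in[0,1]$, inequality (7) shows that $\exp\sum_t(\lambda Z_t-(e^\lambda-1)Z_t^*)$ is a supermartingale. Taking $\lambda=\pm1$, each of
$$\sum_tZ_t\le2\sum_tZ_t^*+\Lambda,\qquad\sum_tZ_t\ge\tfrac12\sum_tZ_t^*-\Lambda$$
fails with probability at most $\delta/(4N)$.

For every expert, apply the first inequality to $S$ and $\bar A$, and the second to $A$ and $\bar S$. Substituting in (8),
$$\sum_t\big(\tfrac12A_t^*-4S_t^*+4\kappa\bar S_t^*-32\kappa\bar A_t^*\big)\le32\kappa\ln N+(3+24\kappa)\Lambda\le59\kappa\Lambda.$$
Multiplying by $2/m$ gives the lemma. ∎

### D.3 Proofs from Section 3

**Proof of Lemma 3.** Fix $G$, $j$ and $K$, and condition on all earlier batches. Write $U'=U^G_{j,K}$ and $\mu(\cdot)=Q[GR_j\,\cdot]$. Let $\hat\mu$ be the corresponding empirical measure of the batch in Step 1.

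Greedy gains are nonincreasing, so every error set $D$ satisfies $\hat\mu(D\setminus U')\le\hat\mu(U')/K$. Thus every union $U$ of $K$ error sets has $\hat\mu(U\setminus U')\le\hat\mu(U')$. Equivalently,
$$\hat\mu(U\setminus U')\le\tfrac12\hat\mu(U\cup U').$$

Differences and unions of two $K$-fold unions have at most $2(2m+1)^{2Kd}$ restrictions to $2m$ points. Apply (3) to both sides with $\zeta=\gamma/3$, and take a union bound over $G$, $j$ and $K$. This gives
$$\mu(U\setminus U')\le\frac{1+\gamma}2\mu(U\cup U')+O(KL\epsilon)\le(1+\gamma)K\,M^G_{2K}(R_j)+O(KL\epsilon).$$
Finally, $u\le R_j$ implies $Q[GuU]\le Q[GuU']+\mu(U\setminus U')$. Divide by $K$ and take the supremum over $U$. ∎

**Proof of Lemma 4.** Fix a point and let $i_0=\max(1,j-W)$.

Suppose first that $R_i=1$ for some $i\in[i_0,j]$. Since $R_{l+1}\ge B_l$ for every $l$, we have
$$B_j\ge\prod_{l=i}^j\beta_l\ge1-\sum_{l=i}^j(1-\beta_l),$$
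and the claim follows.

Otherwise $i_0=j-W\ge2$, because $R_1=1$. Then $R_{i_0}\ge1/n$, and $R_{l+1}\ge(1+\gamma)R_l\beta_l$ for $i_0\le l<j$. Since $(1+\gamma)^W\ge2^{L+1}\ge2n$,
$$1>R_j\ge2\prod_{l=i_0}^{j-1}\beta_l.$$
Hence $\sum_{l=i_0}^{j}(1-\beta_l)>1/2$, and the right side of the lemma exceeds 1. ∎
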